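\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{On the best convergence order of variable transformation methods for an individual polynomial initial value problem with a singular endpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The double-exponential (DE) Sinc-collocation method solves initial value problems with endpoint singularities with error $\exp(-cN/\log N)$, where $N$ is proportional to the number of sample points. Known optimality theorems for this order concern the worst case over a function space. They leave open whether a transformation designed for the given problem and the given $N$ can do better. We answer this question for systems whose right-hand side is a polynomial in the unknowns, with powers and logarithms of $t$ as coefficients. We assume a Diophantine condition on the data, which holds for all algebraic data and for almost all data. The solution and the time variable are both approximated in a Sinc, periodic Sinc or polynomial space, after an arbitrary transformation. If the expansion of the solution at the singular endpoint is finite or is a Puiseux series, geometric convergence is possible. In every other case, the error is at least $\exp(-CN/\log N)$ for all large $N$. The DE Sinc-collocation method with Gauss-Seidel type iteration attains this order, up to the constant in the exponent.
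\end{abstract}

\section{Introduction}
This paper concerns the initial value problem
\begin{equation}
\frac{\dd\bm x}{\dd t}=\bm f(t,\bm x)\quad(0<t\le b),\qquad \bm x(0)=\bm x_0\in\mathbb R^n,
\label{eq:ODE}
\end{equation}
where $\bm f$ may have an integrable singularity at $t=0$. Several highly accurate methods substitute $t=\varphi(s)$ and approximate the solution by $O(N)$ standard functions of $s$. With the single-exponential transformation, the error is of the form $\exp(-c\sqrt N)$ \cite{Stenger}. With the double-exponential (DE) transformation \cite{NMM}, it is of the form $\exp(-cN/\log N)$, as Okayama \cite{Okayama} proves for linear systems. Yamamoto and Tanaka \cite{YT} describe these methods, and a periodic variant due to Ogata, in a framework with a general $\varphi$. They show that the nonlinear equations of the DE method can be solved by a Gauss-Seidel type iteration whose convergence factor is $O((\log N)^2/N)$.

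This raises the question of whether another choice of $\varphi$ can remove the factor $\log N$ from the error. For quadrature, Takahasi and Mori \cite{TM} argued that the DE transformation is the best choice. The closest rigorous results are those of Sugihara \cite{Sugihara97,Sugihara03}, refined by Goda et al.\ \cite{GKT}. They show that the trapezoidal and Sinc formulas are nearly optimal in weighted Hardy spaces on a strip, and that the weight cannot decay faster than double-exponentially. These results assume that the transformed function is analytic in a fixed strip, and their lower bounds use a function constructed after the sample points are known. They do not give a lower bound for a given problem, nor for transformations that vary with $N$. The latter freedom is useful: Ooura \cite{Ooura} uses it to raise IMT-type formulas to the DE order, and Adcock et al.\ \cite{AMR} use it to improve resolution.

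Here we fix a single problem and allow $\varphi$ to depend on $N$ and even on the exact solution. We require $\bm f$ to be a polynomial in $\bm x$ with powers and logarithms of $t$ as coefficients, and its data to satisfy a Diophantine condition. We measure the error of the pair $(t,\bm x)$ in a Sinc, periodic Sinc or polynomial space. Under these conditions we prove a dichotomy. If the expansion of $\bm x$ at $t=0$ is finite or is a Puiseux series, the error can be made $e^{-cN}$. Otherwise the smallest error lies between $\exp(-CN/\log N)$ and $\exp(-cN/\log N)$. Thus one equation as simple as $x'=x+t^{\sqrt2}$ already prevents every transformation from improving on the DE order. The lower bound is the main result. The matching upper bound follows by adapting the analysis of \cite{YT}.

Section \ref{sec:methods} defines the methods and their best error. Section \ref{sec:analysis} derives the upper and lower bounds, and Section \ref{sec:proof} proves the lemma on which the lower bound rests. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes.

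Vectors are written in bold, and $\|\cdot\|$ is the infinity norm. The letters $c$ and $C$ denote positive constants that depend only on the problem and may change from line to line.

\section{Variable transformation methods for initial value problems}
\label{sec:methods}
\subsection{The approximation spaces and the best error}
In the framework of \cite[Section 2.1]{YT}, the approximate solution has the form
\begin{equation}
\widetilde{\bm x}(\varphi(s))=\bm x_0+\sum_j\bm f(\varphi(s_j),\widetilde{\bm x}_j)\,\varphi'(s_j)P_j(s),
\label{eq:solution}
\end{equation}
where the $P_j$ are integrals of interpolation functions with nodes $s_j$. For Sinc interpolation, $s_j=jh$ and
\[
P_j(s)=J(j,h)(s)=h\left\{\frac12+\frac1\pi\operatorname{Si}\left(\frac{\pi(s-jh)}h\right)\right\}.
\]
For Sinc, periodic Sinc and polynomial interpolation, the components of \eqref{eq:solution} belong to the following spaces $V_N$ of real functions on an interval $I$, respectively.
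\begin{itemize}
\item[(S)] $I=\mathbb R$, and $V_N$ is spanned by $1$ and $J(j,h)$, $|j|\le N$, for some $h>0$.
\item[(T)] $I=[0,1]$, and $V_N$ is spanned by $s$ and the trigonometric polynomials of period $1$ and degree at most $N$.
\item[(P)] $I=[0,1]$, and $V_N$ consists of the polynomials of degree at most $N$.
\end{itemize}
By a \emph{transformation} we mean any map $\varphi:I\to[0,b]$ whose values, or limits in case (S), at the left and right ends of $I$ are $0$ and $b$. We define the best error by
\begin{equation}
\mathcal E_N=\inf\ \sup_{s\in I}\bigl\|\bigl(\varphi(s),\bm x(\varphi(s))\bigr)-\bm Z(s)\bigr\|,
\label{eq:EN}
\end{equation}
where the infimum runs over the three kinds of spaces, all $h>0$, all transformations and all $\bm Z\in V_N^{n+1}$. A lower bound on $\mathcal E_N$ holds however the coefficients of $\bm Z$ are computed.

\begin{remark}
The first component in \eqref{eq:EN} amounts to appending the equation $t'=1$ to the system. Without it, any scalar problem with a strictly monotone solution would be trivial, because $\varphi$ could be chosen to make $x\circ\varphi$ linear. As in \cite{YT}, we call \eqref{eq:solution} a collocation solution; in \cite{Okayama} it is called a Nystr\"om solution. Spaces enriched by functions of $t$, such as the interpolation spaces in \cite{Okayama}, are not included in \eqref{eq:EN}.
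\end{remark}

\subsection{The DE method and the Gauss-Seidel type iteration}
The DE method uses (S) with
\[
\varphi(s)=\varphi_{\rm DE}(s)=\frac b{1+e^{-\pi\sinh s}},\qquad h=\frac{\log N}N.
\]
Put $t_j=\varphi(jh)$ and $w_{ij}=\varphi'(jh)J(j,h)(ih)$. The collocation equations are $\widetilde{\bm x}_i=\bm x_0+\sum_jw_{ij}\bm f(t_j,\widetilde{\bm x}_j)$. The iteration proposed by Ogata and studied in \cite{YT} starts from $\widetilde{\bm x}_i^{(0)}=\bm x_0$ and computes, for $i=-N,\ldots,N$,
\begin{equation}
\widetilde{\bm x}_i^{(\nu+1)}=\bm x_0+\sum_{j<i}w_{ij}\bm f(t_j,\widetilde{\bm x}_j^{(\nu+1)})+\sum_{j\ge i}w_{ij}\bm f(t_j,\widetilde{\bm x}_j^{(\nu)}).
\label{eq:GS}
\end{equation}

\section{Analysis of the best convergence order}
\label{sec:analysis}
The following assumption is in force for the remainder of the paper.

\begin{assumption}
\label{as:form}
There are a finite set $B$ of positive numbers and real polynomial maps $\bm p_\beta$ of total degree at most $D$, where $D\ge1$, such that
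\[
\bm f(t,\bm x)=\sum_{\beta\in B}t^{\beta-1}\bm p_\beta(\log t,\bm x).
\]
Problem \eqref{eq:ODE} has a continuous solution on $[0,b]$.
\end{assumption}

Put $\beta_0=\min B$ and $\alpha=\min(\beta_0/2,1)$. On bounded sets of $\bm x$, both $\bm f$ and its Lipschitz constant in $\bm x$ are $O(t^{\alpha-1})$. Hence the solution is unique, H\"older continuous on $[0,b]$ and analytic on $(0,b]$.

The next assumption is needed only for the lower bound. Let $\bm\xi$ be the list of the elements of $B$, the nonzero coefficients of the $\bm p_\beta$ and the components of $\bm x_0$. The \emph{length} of a nonzero polynomial $P$ with integer coefficients is the sum of the absolute values of its coefficients. Its \emph{size} is $2+\deg P+\log(\text{length})$.

\begin{assumption}
\label{as:dio}
There is a constant $\kappa$ such that $|P(\bm\xi)|\ge\exp(-\operatorname{size}(P)^\kappa)$ for every integer polynomial $P$ with $P(\bm\xi)\ne0$.
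\end{assumption}

This is the condition of finite transcendence type \cite{Lang}. By Liouville's inequality, it holds whenever all entries of $\bm\xi$ are algebraic. It also holds for almost every $\bm\xi\in\mathbb R^k$. Indeed, there are $\exp(O(j^{k+1}))$ polynomials of size in $[j,j+1]$. By the Remez inequality in several variables \cite{BG}, each of them is smaller in modulus than $\exp(-j^{k+3})$ only on a set of measure $O(\exp(-j^{k+2}))$ in a fixed cube. The Borel-Cantelli lemma gives the claim.

We first describe the solution near $t=0$. In the variable $z=\log t$, the equation becomes $\bm g'=\bm F(z,\bm g)$, where
\[
\bm F(z,\bm x)=\sum_{\beta\in B}e^{\beta z}\bm p_\beta(z,\bm x).
\]
Let $\Gamma$ be the set of linear combinations of the elements of $B$ with nonnegative integer coefficients. The following lemma is proved in the appendix.

\begin{lemma}
\label{lem:series}
There are real polynomial vectors $\bm c_\lambda(z)$, $\lambda\in\Gamma$, with $\bm c_0=\bm x_0$ and $\deg\bm c_\lambda\le D\lambda/\beta_0$, and a constant $C_0$ with the following properties. Put $\chi(z)=\re z+C_0\log(2+|z|)$. For $\Lambda>0$ and $\chi(z)<0$,
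\begin{equation}
\sum_{\lambda\ge\Lambda}\|\bm c_\lambda(z)e^{\lambda z}\|\le e^{\Lambda\chi(z)}.
\label{eq:tail}
\end{equation}
The function
\begin{equation}
\bm g(z)=\sum_{\lambda\in\Gamma}\bm c_\lambda(z)e^{\lambda z}
\label{eq:series}
\end{equation}
satisfies $\bm g'=\bm F(z,\bm g)$ where $\chi<0$, and $\bm x(t)=\bm g(\log t)$ for small $t>0$. If infinitely many $\bm c_\lambda$ are nonzero, then every interval $(\Lambda,D\Lambda+\max B]$ contains a $\lambda$ with $\bm c_\lambda\ne\bm0$.
\end{lemma}

We call the problem \emph{exceptional} if one of the following holds.
\begin{itemize}
\item[(E1)] The series \eqref{eq:series} has only finitely many nonzero terms.
\item[(E2)] It is a Puiseux series in $t$: in every nonzero term, $\lambda$ is rational and $\bm c_\lambda$ is constant.
\end{itemize}

\subsection{Upper bounds}
The first theorem carries the estimates of \cite{YT} over to an unbounded Lipschitz constant and to the whole interval $[0,b]$, and combines them with the discretization error.

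\begin{theorem}
\label{thm:DE}
Suppose that Assumption \ref{as:form} holds. For all large $N$, the iteration \eqref{eq:GS} converges to a solution of the DE collocation equations. The function \eqref{eq:solution} formed from the $\nu$th iterate has error at most
\[
C\exp\left(-\frac{cN}{\log N}\right)+C\left(\frac{C(\log N)^2}N\right)^\nu
\]
on $[0,b]$. In particular, $\mathcal E_N\le\exp(-cN/\log N)$ for large $N$.
\end{theorem}

\begin{proof}
Let $\bm G=(\bm x\circ\varphi)'$ and $|\im s|\le1$. As $\re s\to-\infty$, we have $\log\varphi(s)=\log b+\pi\sinh s+o(1)$, so \eqref{eq:tail} gives $\|\bm g(\log\varphi(s))-\bm x_0\|\le\exp(-ce^{|\re s|})$. As $\re s\to\infty$, the same bound holds for $\bm x(\varphi(s))-\bm x(b)$, because $\bm x$ is analytic at $b$. By analyticity on the remaining compact real interval and Cauchy's estimate, $\bm G$ is holomorphic in some strip $|\im s|\le d$ and is $O(\exp(-ce^{|\re s|}))$ there. For such a function, the theorem on Sinc indefinite integration \cite{Stenger,OMS} states that
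\[
\int_{-\infty}^s\bm G(s')\,\dd s'-\sum_{j\in\mathbb Z}\bm G(jh)J(j,h)(s)=O(e^{-\pi d/h})
\]
uniformly for $s\in\mathbb R$. Since $|J(j,h)|\le1.1h$, the terms with $|j|>N$ contribute $O(e^{-cN})$. Thus \eqref{eq:solution}, formed from the exact values $\bm x(t_j)$, has an error $\epsilon_N=O(\exp(-cN/\log N))$.

Modify $\bm f$ by clipping each component of its argument to $[-M,M]$, where $M=1+\max\|\bm x(t)\|$. The modified function has a global Lipschitz constant $L(t)=Ct^{\alpha-1}$, and $\omega=(L\circ\varphi)\varphi'$ decays double-exponentially. Write $(|w_{ij}|L(t_j))=E+U$, where $E$ is strictly lower triangular and $U$ is upper triangular. The entries in column $j$ are at most $a_j=1.1h\omega(jh)$, and $\sum_ja_j\le C$. Also $|J(j,h)(ih)|\le h/(\pi^2(j-i))$ for $j>i$, by \cite[Lemma 7]{YT}. Forward substitution, as in \cite[Lemma 3]{YT}, and summation give
\[
\|(I-E)^{-1}\|\le\prod_j(1+a_j)\le C,\qquad\|U\|\le Ch\log N.
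\]
Since $(I-E)^{-1}$ is nonnegative, one sweep for the modified function is a contraction with factor $\|(I-E)^{-1}U\|\le C(\log N)^2/N$.

Let $e_i$ be the distance between the $i$th component of its fixed point and $\bm x(t_i)$. Then $\bm e\le(E+U)\bm e+\epsilon_N\bm1$, so $\|\bm e\|\le C\epsilon_N$. For large $N$, every iterate with $\nu\ge1$ is therefore within distance $1$ of the exact values, and the clipping is never active. Substitution into \eqref{eq:solution}, with $\sum a_j\le C$, gives the error bound. For the last assertion, apply it to the system with $t'=1$ appended.
\end{proof}

For exceptional problems the DE order can be improved.

\begin{theorem}
\label{thm:exceptional}
Suppose that Assumption \ref{as:form} holds and the problem is exceptional. Then $\mathcal E_N\le e^{-cN}$ for large $N$. This bound is attained in the space {\rm(P)} with an increasing analytic transformation.
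\end{theorem}

\begin{proof}
In case (E2), the exponents lie in a finitely generated subgroup of $\mathbb Q$, so they have a common denominator $Q$. With $\varphi(s)=bs^Q$, the function $\bm x\circ\varphi$ is analytic on $[0,1]$, and its best polynomial approximations converge geometrically.

In case (E1), take $\varphi(s)=b(e^{m(s-1)}-e^{-m})/(1-e^{-m})$ with $m\ge1$. It differs from $be^{m(s-1)}$ by at most $be^{-m}$. By H\"older continuity, $(\varphi,\bm x\circ\varphi)$ is within $Ce^{-\alpha m}$ of the entire function
\[
\bigl(be^{m(s-1)},\ \bm g(\log b+m(s-1))\bigr).
\]
This function is bounded by $e^{C_1m}$ on $|s|\le2$ for some constant $C_1$. Its Taylor polynomial of degree $N$ has error at most $e^{C_1m}2^{-N}$ on $[0,1]$. Choose $m=N/(2C_1)$.
\end{proof}

\subsection{The lower bound for all transformations}
We begin by bringing the three spaces to a common form. Let $\mathcal G=\{(t,\bm x(t))\mid0\le t\le b\}$ be the graph of the solution.

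\begin{lemma}
\label{lem:reduction}
There is a constant $K$ with the following property. If $\mathcal E_N<e^{-m}\le1$, then there are $\ell\in(0,10N]$ and an entire function $\bm Z=(T,\bm X)$, real on the real axis, such that $T(0)\le e^{-m}$, $T(\ell)\ge b-e^{-m}$ and
\begin{equation}
\dist(\bm Z(s),\mathcal G)\le e^{-m}\quad(0\le s\le\ell),\qquad
\|\bm Z(s)\|\le Ke^{\pi\dist(s,[0,\ell])}\quad(s\in\mathbb C).
\label{eq:normal}
\end{equation}
\end{lemma}

\begin{proof}
Take an approximation $\bm Z=(T,\bm X)$ with error less than $e^{-m}$. It is bounded on $I$ by a constant. Recall that an entire function of exponential type at most $\pi$, bounded by $C$ on $\mathbb R$, is bounded by $Ce^{\pi|\im s|}$. In case (P), use $\bm Z((1-\cos(\pi s/N))/2)$ and $\ell=N$. In case (T), the coefficient of $s$ is $\bm Z(1)-\bm Z(0)$. It is bounded, and hence so is the periodic part. Use $\bm Z(s/(2N))$ and $\ell=2N$.

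In case (S), rescale so that $h=1$. The growth bound holds, and it remains to find a short interval on which $T$ passes from $0$ to $b$. Write $T=T(-\infty)+\sum_ja_jJ(j,1)$. The integral representation of the sine integral in the proof of \cite[Lemma 7]{YT} gives
\[
J(j,1)(k)=\frac{(-1)^{j-k}}\pi\int_0^\infty\frac{e^{-\pi(j-k)y}}{1+y^2}\,\dd y
\]
for integers $k<j$. Substituting $u=e^{-\pi y}$, we obtain a positive weight $\omega$ such that
\[
T(-N-1-i)-T(-\infty)=\int_0^1(-u)^ip(u)\omega(u)\,\dd u,\qquad p(u)=\sum_{|j|\le N}a_j(-u)^{j+N+1}.
\]
Suppose that these numbers are positive for $i=0,\ldots,2N+1$. Let $r(u)=\prod_l(u_l-u)$, where the $u_l$ are the points in $(0,1)$ at which $p$ changes sign. There are at most $2N$ of them, and $r$ has positive coefficients as a polynomial in $-u$. Hence both $\int rp\omega$ and $\int(-u)rp\omega$ are positive. This is impossible, because $rp$ does not change sign.

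Thus $T(k)\le T(-\infty)\le e^{-m}$ for some $k\in[-3N-2,-N-1]$. The same argument for $-T(-s)$ gives $T(k')\ge T(\infty)\ge b-e^{-m}$ for some $k'\in[N+1,3N+2]$. Translate $[k,k']$ to $[0,\ell]$.
\end{proof}

The key lemma says that, over a long range of values, $T$ cannot approach the singularity faster than double-exponentially. Its proof occupies Section \ref{sec:proof}.

\begin{lemma}
\label{lem:speed}
Suppose that Assumptions \ref{as:form} and \ref{as:dio} hold and the problem is not exceptional. There are constants $\eta\in(0,1/16]$ and $C$ such that the following holds for all large $m$ and all $\ell>0$. Let $\bm Z=(T,\bm X)$ be entire and real on the real axis. Suppose that it satisfies \eqref{eq:normal} and that $T\le e^{-\sqrt m}$ on $[0,\ell]$. Then
\begin{equation}
\left|\frac{\dd}{\dd s}\log\log\frac1{T(s)}\right|\le\frac C{\min(\ell,m)}
\label{eq:speed}
\end{equation}
at every $s\in[0,\ell]$ where $T(s)=e^{-\tau}$ with $m^{1-2\eta}\le\tau\le m^{1-\eta}$.
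\end{lemma}

Under these hypotheses, suppose that $\mathcal E_N<e^{-m}$ with $m$ large. Take $\bm Z$ from Lemma \ref{lem:reduction}, and decrease $\ell$ to the first point where $T=e^{-\sqrt m}$. This preserves \eqref{eq:normal}. On some subinterval, $\log(1/T)$ passes from $m^{1-\eta}$ to $m^{1-2\eta}$ and stays between these values. Integrating \eqref{eq:speed} there gives
\[
\eta\log m\le C\max(1,\ell/m)\le C\max(1,10N/m).
\]
This is false for $m=C'N/\log N$ if the constant $C'$ and then $N$ are large enough. Together with Theorem \ref{thm:DE}, this proves the main theorem.

\begin{theorem}
\label{thm:main}
Suppose that Assumptions \ref{as:form} and \ref{as:dio} hold and the problem is not exceptional. Then there are constants $c,C>0$ such that the best error \eqref{eq:EN} satisfies
\[
\exp\left(-\frac{CN}{\log N}\right)\le\mathcal E_N\le\exp\left(-\frac{cN}{\log N}\right)
\]
for all large $N$. The upper bound is attained by the DE Sinc-collocation method after $O(N/(\log N)^2)$ sweeps of \eqref{eq:GS}.
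\end{theorem}

In particular, under the two assumptions, the DE order is optimal in the sense of \eqref{eq:EN} if and only if neither (E1) nor (E2) holds.

\subsection{Intuitive explanation for the optimality}
An approximation with error $e^{-m}$ continues to satisfy the differential equation approximately up to a distance of order $m$ from the real axis. If $T$ had a zero in this region, a circuit around it would change the branches of $t^\beta$ and $\log t$ and leave $\bm X$ unchanged. This is consistent only in case (E2). So $\log T$ is holomorphic.

If $\log T$ reached far into the right half-plane, the high-order terms of \eqref{eq:series} would grow faster than $\bm X$ can. This is avoided only in case (E1). Thus $\log T$ behaves like a holomorphic map from a strip of width about $m$ into a half-plane. By the Schwarz lemma, such a map grows at most like $e^{C|s|/m}$, which is the behavior of the DE transformation.

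\section{Proof of Lemma \ref{lem:speed}}
\label{sec:proof}
We use two auxiliary results, proved in the appendix. The first isolates one term of \eqref{eq:series}. Write $c_{\mu,i}$ for the $i$th component of $\bm c_\mu$.

\begin{lemma}
\label{lem:operator}
Under Assumption \ref{as:dio}, there is $\sigma\ge1$ with the following property. If $\lambda\ge2$ and $c_{\lambda,i}\ne0$, there is a linear differential operator $\mathcal L$ with constant coefficients such that
\[
\mathcal L\sum_{\mu<2\lambda}c_{\mu,i}(z)e^{\mu z}=e^{\lambda z},\qquad
|\mathcal Lu(z)|\le\exp(\lambda^\sigma)\max_{|z'-z|\le1}|u(z')|
\]
for every holomorphic $u$.
\end{lemma}

The second concerns sequences along which $m\to\infty$. We call a quantity \emph{moderate} if its norm is at most $e^{o(m)}$, and \emph{negligible} if its norm is eventually at most $e^{-\delta m}$ for some $\delta>0$. For holomorphic functions on an open disk, we require these bounds uniformly on each compact subset. Differentiation preserves both properties, and a moderate multiple of a negligible quantity is negligible.

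\begin{lemma}
\label{lem:dichotomy}
A moderate sequence of holomorphic functions $u$ on $|s|<R$ has a subsequence that either is negligible or has the following property for every $r_1<R$. The number of zeros in $|s|\le r_1$ is $o(m)$, and $\min_{|s|=r}|u(s)|\ge e^{-o(m)}$ uniformly for $r\in[0,r_1]$ outside a set of measure $o(1)$.
\end{lemma}

In the second case we call $u$ \emph{regular}. A sequence that is negligible on a fixed real interval cannot be regular. We pass to subsequences finitely many times below without further mention.

Set $\eta=1/(16\sigma)$ and suppose that Lemma \ref{lem:speed} fails. Then there is a sequence of counterexamples, at points $s_0$, such that $m\to\infty$ and
\[
\Omega=\min(\ell,m)\,\frac{|T'(s_0)|}{\tau T(s_0)}\to\infty.
\]
Replace $s$ by $s_0\pm s\min(\ell,m)/\sqrt\Omega$, with the sign pointing toward the farther end of $[0,\ell]$. We obtain entire functions with the following properties.
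\begin{itemize}
\item[(H1)] $T$ and $\bm X$ are moderate on every disk.
\item[(H2)] On $[0,3]$, the point $(T,\bm X)$ is real and within $e^{-m}$ of $\mathcal G$, and $T\le e^{-\sqrt m}$.
\item[(H3)] $T(0)=e^{-\tau}$ with $m^{1-2\eta}\le\tau\le m^{1-\eta}$, and $|T'(0)/T(0)|/\tau\to\infty$.
\end{itemize}
By (H3), neither $T$ nor $T'$ is negligible, so we may take both to be regular on $|s|<3$. Note that $\chi(z)\le\re z+C\log m<0$ on the region
\[
\mathcal H=\{z\mid\re z\le2-\sqrt m,\ |z|\le m\},
\]
so Lemma \ref{lem:series} applies there. For a branch $\Theta$ of $\log T$, define the residual
\[
\bm\Phi=T\bm X'-T'\bm F(\Theta,\bm X).
\]

\begin{lemma}
\label{lem:real}
Let $r\in[1/4,2]$ depend on $m$ and satisfy $|T(r)|\ge e^{-o(m)}$. Then $T(r)>0$. For the real branch $\Theta$, the values at $r$ of $\bm X-\bm g(\Theta)$, of $\bm\Phi$ and of each derivative of $\bm\Phi$ are negligible.
\end{lemma}

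\begin{proof}
Positivity follows from $T(r)\ge-e^{-m}$. Since $T'$ is moderate, there is $\delta$ with $e^{-o(m)}\le\delta\le1/4$ such that $|T(s)/T(r)-1|\le1/2$ for $|s-r|\le\delta$. On this disk $\Theta\in\mathcal H$, and $\bm e=\bm X-\bm g(\Theta)$ is holomorphic and moderate. By (H2) and the H\"older continuity of $\bm x$, it is negligible on the real diameter. By Lemma \ref{lem:dichotomy}, $\bm e(r+\delta\zeta)$ is negligible on $|\zeta|<1$. The same then holds for
\[
\bm\Phi=T\bm e'+T'\{\bm F(\Theta,\bm g(\Theta))-\bm F(\Theta,\bm X)\}
\]
and its derivatives, because $1/\delta$ is moderate.
\end{proof}

The next lemma uses the failure of (E2).

\begin{lemma}
\label{lem:zerofree}
There is $r\in[1,2]$ such that $T$ has no zeros in $|s|\le r$ and $\log|T|=o(m)$ uniformly there.
\end{lemma}

\begin{proof}
Let $\lambda$ be the smallest exponent of a nonzero term in \eqref{eq:series} for which $\lambda$ is irrational or $\bm c_\lambda$ is not constant. Let $Q$ be a common denominator of the exponents of the earlier nonzero terms. We first show that $\bm\Phi$ stays negligible when continued $Q$ times around a suitable circle.

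Let $\bm v$ be the vector that lists the functions $TX_i'$ and $T'\bm X^{\bm a}\Theta^je^{\beta\Theta}$, where $\bm X^{\bm a}$ runs over the monomials of degree at most $D$, $0\le j\le D$ and $\beta\in B$. Then $\bm\Phi=M\bm v$ for a constant matrix $M$. Partial differentiation with respect to $\Theta$ acts on this list by a constant matrix $A$ with real eigenvalues. With $\mathcal D=T\,\dd/\dd s$, we therefore have
\[
\mathcal D^k\bm v=e^{\Theta A}\bm v_k,\qquad\bm v_{k+1}=T\bm v_k'+T'A\bm v_k,
\]
where $\bm v_0$ is obtained from $\bm v$ by setting $\Theta=0$. Each $\bm v_k$ is entire and moderate.

By Lemma \ref{lem:dichotomy}, we may assume that each minor used below is negligible or regular on $|s|<3$. Let $k$ be the least integer for which all minors of order $k+1$ of $(\bm v_0,\ldots,\bm v_k)$ are negligible. It is at most the dimension of $\bm v$. If $k\ge1$, fix a regular minor of order $k$ of $(\bm v_0,\ldots,\bm v_{k-1})$. Choose $r\in[1,2]$ such that this minor, $T$ and $T'$ all have modulus at least $e^{-o(m)}$ on $|s|=r$.

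Continue $\Theta$ from its real value along $s=re^{\mathrm i\theta}$, $0\le\theta\le2\pi Q$. On this path, $\re\Theta=o(m)$ and $\Theta'=T'/T$ is moderate, so $e^{\pm\Theta A}$ is moderate. If $k=0$, then $\bm\Phi$ is negligible along the path. If $k\ge1$, put
\[
V=(\bm v,\mathcal D\bm v,\ldots,\mathcal D^{k-1}\bm v),\qquad\Pi=VV^+,
\]
where $V^+$ is the pseudoinverse. By Cramer's rule, $V$ has a moderate left inverse, so $V^+$ is moderate. The Euclidean distance from $\bm v_k$ to the span of $\bm v_0,\ldots,\bm v_{k-1}$ is the square root of a ratio of Gram determinants. It is negligible by the Cauchy-Binet formula. Hence $(I-\Pi)\mathcal D^k\bm v$ is negligible.

Let a dot denote $\dd/\dd\theta$. Since $\dot V=(\mathrm is/T)\mathcal DV$, the matrix $(I-\Pi)\dot V$ is negligible. The formula for the derivative of an orthogonal projector \cite{GP},
\[
\dot\Pi=(I-\Pi)\dot VV^++\bigl((I-\Pi)\dot VV^+\bigr)^*,
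\]
shows that $\Pi$ changes negligibly along the path. At $\theta=0$, the matrix $M\Pi=(MV)V^+$ is negligible by Lemma \ref{lem:real}. Thus $\bm\Phi=M\Pi\bm v$ is negligible along the whole path.

Let $q=o(m)$ be the number of zeros of $T$ in $|s|<r$, and suppose that $q\ge1$. The initial and final values of $\Theta$ are $z=\log T(r)$ and $z+\mathrm iy$, where $y=2\pi Qq$. Here $z\le-\sqrt m$ and $|z|+y=o(m)$. Subtract the two values of $\bm\Phi$, divide by $T'(r)$, and replace $\bm X(r)$ by $\bm g(z)$ using Lemma \ref{lem:real}. We find that
\[
\bm\Psi=\bm F(z+\mathrm iy,\bm g(z))-\bm F(z,\bm g(z))
\]
is negligible.

The terms of \eqref{eq:series} with exponents below $\lambda$ have period $\mathrm iy$. Put $\bm d=\bm c_\lambda'+\lambda\bm c_\lambda$, and choose $\gamma\in(0,\beta_0)$ smaller than the gap between $\lambda$ and the next element of $\Gamma$. By \eqref{eq:tail} and Cauchy's estimate,
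\begin{align*}
\bm g(z+\mathrm iy)-\bm g(z)&=O(m^Ce^{\lambda z}),\\
\bm g'(z+\mathrm iy)-\bm g'(z)&=e^{\lambda z}\{e^{\mathrm i\lambda y}\bm d(z+\mathrm iy)-\bm d(z)\}+O(m^Ce^{(\lambda+\gamma)z}).
\end{align*}
The Lipschitz constant of $\bm F(z+\mathrm iy,\cdot)$ near $\bm x_0$ is $O(m^Ce^{\beta_0z})$. By the first line and the differential equation, $\bm\Psi$ differs from the left side of the second line by $O(m^Ce^{(\lambda+\beta_0)z})$. Since $e^{-\lambda z}$ is moderate, we conclude that
\begin{equation}
e^{\mathrm i\lambda y}\bm d(z+\mathrm iy)-\bm d(z)=O(e^{-\gamma\sqrt m/2}).
\label{eq:monodromy}
\end{equation}

If $\bm c_\lambda$ is constant, then $\lambda$ is irrational and $\bm d$ is a nonzero constant. Assumption \ref{as:dio} gives
\[
|e^{\mathrm i\lambda y}-1|\ge4\dist(Qq\lambda,\mathbb Z)\ge\exp(-(C\log m)^\kappa),
\]
which contradicts \eqref{eq:monodromy}.

Otherwise some component $d$ of $\bm d$ is a nonconstant real polynomial. Its irreducible real factors have the form $u$ or $u^2+w^2$, where $u=z-a$ and $a,w$ are real constants. We have
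\[
|u+\mathrm iy|^2=u^2+y^2,\qquad|(u+\mathrm iy)^2+w^2|^2=(u^2+w^2)^2+y^2(2u^2-2w^2+y^2).
\]
Since $y\ge1$ and $\sqrt m\le|z|\le m$, this gives $|d(z+\mathrm iy)|\ge(1+cm^{-2})|d(z)|$, while $|d(z)|\ge1$. Again \eqref{eq:monodromy} is contradicted.

Hence $q=0$. The bound on $\log|T|$ follows from the maximum principle for harmonic functions.
\end{proof}

Now $\Theta$ is holomorphic on the unit disk, with $\Theta(0)=-\tau$. Write $\Theta(s)=-\tau+\sum_{k\ge1}a_ks^k$. Carath\'eodory's inequality states that
\begin{equation}
|a_k|\rho^k\le2\Bigl(\tau+\max_{|s|=\rho}\re\Theta\Bigr)\qquad(0<\rho\le1).
\label{eq:Cara}
\end{equation}
In particular $|a_k|\le m$, and $\bm\Phi$ is holomorphic and moderate on the unit disk. If a component of $\bm\Phi$ were regular, it would have modulus at least $e^{-o(m)}$ at some point of $[1/4,1/2]$, contrary to Lemma \ref{lem:real}. Therefore
\begin{equation}
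\bm X'-\Theta'\bm F(\Theta,\bm X)\quad\text{is negligible on }|s|\le1/2.
\label{eq:residual}
\end{equation}
We use this to continue $\bm g$ approximately far into the right half-plane.

\begin{lemma}
\label{lem:continuation}
There are a point $z_*$ with $\re z_*=-\sqrt m$ and $|z_*|=o(m)$, a number $\delta\in(0,1)$ independent of $m$, and a holomorphic function $\bm Y$ on $\mathcal U=\{|z-z_*|<m^{1-3\eta}\}$ such that $\sup_{\mathcal U}\|\bm Y\|\le e^{o(m)}$ and
\[
\|\bm Y(z)-\bm g(z)\|\le e^{-2\delta m}\qquad(z\in\mathcal U,\ \re z\le-\sqrt m).
\]
\end{lemma}

\begin{proof}
We study $\Theta$ near a maximum point of its real part, in the spirit of Wiman-Valiron theory \cite{Hayman}. Let $\rho\le1$ be the largest radius such that $\re\Theta\le-\sqrt m$ on $|s|\le\rho$. By \eqref{eq:Cara}, $|a_k|\rho^k\le2\tau$. Since $|a_1|/\tau\to\infty$, we have $\rho\to0$. So there is $s_*$ with $|s_*|=\rho$ for which $z_*=\Theta(s_*)$ has real part $-\sqrt m$. Harnack's inequality for $-\sqrt m-\re\Theta$ along the radius to $s_*$ gives
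\[
\rho|\Theta'(s_*)|\ge(\tau-\sqrt m)/2\ge\tau/3.
\]
For $|s|\le\rho(1+1/\log m)$ and $j=1,2$, splitting the following sum at $k=\log m$ gives
\[
\rho^j|\Theta^{(j)}(s)|\le\sum_{k\ge1}k^2\min(2\tau,m\rho^k)\left(1+\frac1{\log m}\right)^k\le C\tau(\log m)^3.
\]
Hence $|z_*|=o(m)$, and $|\Theta'(s)-\Theta'(s_*)|\le|\Theta'(s_*)|/2$ on a disk about $s_*$ of radius $c\rho/(\log m)^3$. On this disk $\Theta$ is injective and $|\Theta'|\ge1$. Its image contains the disk about $z_*$ of radius $c\tau/(6(\log m)^3)$, and so contains $\mathcal U$. Define $\bm Y=\bm X\circ\Theta^{-1}$ on $\mathcal U$. The first bound follows from (H1).

Let $z\in\mathcal U$ and $\re z\le-\sqrt m$. Follow the segment $[0,s_*]$ and then the preimage of $[z_*,z]$. This path and its image under $\Theta$ both have length at most $m$, and the image lies in $\mathcal H$. On $\mathcal H$ we have $\|\bm g-\bm x_0\|\le1$, and the Lipschitz constant of $\bm F$ on the complex ball $\|\bm x-\bm x_0\|\le2$ is at most $1/m$. Put $\bm e=\bm X-\bm g(\Theta)$. As long as $\|\bm e\|\le1$, \eqref{eq:residual} bounds $\|\bm e'\|$ by $|\Theta'|\,\|\bm e\|/m$ plus a negligible quantity. By (H2), $\bm e(0)$ is negligible. Gronwall's inequality shows that $\bm e$ is negligible along the path, uniformly in $z$.
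\end{proof}

It remains to use the failure of (E1).

\begin{proof}[Proof of Lemma \ref{lem:speed}]
By Lemma \ref{lem:series}, there are $\lambda$ and $i$ with $c_{\lambda,i}\ne0$ and $m^{4\eta}<\lambda\le Cm^{4\eta}$. By the choice of $\eta$, both $\lambda^\sigma$ and $\lambda\sqrt m$ are $o(m)$. Take $\mathcal L$ from Lemma \ref{lem:operator}, put $R=\delta m/\lambda\le m^{1-4\eta}$, and define
\[
u(\zeta)=e^{-\lambda z}(\mathcal LY_i)(z),\qquad z=z_*+R\zeta,\quad|\zeta|<1.
\]
The closed unit disk about each such $z$ lies in $\mathcal U$. Since $|e^{-\lambda z}|=e^{o(m)-\delta m\re\zeta}$, the bound on $\bm Y$ gives
\begin{equation}
|u(\zeta)|\le e^{o(m)-\delta m\re\zeta}.
\label{eq:right}
\end{equation}
If $\re\zeta\le-1/R$, the unit disk about $z$ lies in the left half of $\mathcal U$. There, by Lemma \ref{lem:continuation} and \eqref{eq:tail}, $Y_i$ differs from the part of its series with $\mu<2\lambda$ by at most $e^{-2\delta m}+e^{2\lambda(\re z+C\log m)}$. Applying $\mathcal L$ gives
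\begin{equation}
|u(\zeta)-1|\le e^{o(m)}\bigl(e^{-\delta m}+e^{\delta m\re\zeta}\bigr).
\label{eq:left}
\end{equation}
Use \eqref{eq:left} for $\re\zeta\le-1/R$ and \eqref{eq:right} elsewhere. As $\delta m/R=\lambda=o(m)$, we see that $u$ is moderate on the unit disk. By \eqref{eq:right}, $u$ is negligible on $[1/4,1/2]$. By \eqref{eq:left}, $u-1$ is negligible on $[-1/2,-1/4]$. Lemma \ref{lem:dichotomy} now shows that both $u(0)$ and $u(0)-1$ are negligible along a subsequence, which is a contradiction.
\end{proof}

\section{Examples}
\label{sec:examples}
The following examples have explicit solutions, so their classification can be checked without computation. In all of them $b>0$ is arbitrary.

\paragraph{Example 1}
Consider
\begin{equation}
x'=x+t^{\beta-1},\quad x(0)=0,\qquad x(t)=\sum_{k\ge0}\frac{t^{\beta+k}}{\beta(\beta+1)\cdots(\beta+k)}.
\label{eq:example}
\end{equation}
For rational $\beta>0$, case (E2) holds and geometric convergence is possible. For irrational algebraic $\beta>0$, Theorem \ref{thm:main} shows that the DE order is optimal. If the term $x$ is deleted from the right-hand side, case (E1) holds for every $\beta$. The leading singularity alone therefore does not determine the best order.

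This example also shows that Assumption \ref{as:dio} cannot be dropped. The solution, and hence $\mathcal E_N$, depends continuously on $\beta\in(1,2)$. For each $k$, the set of $\beta$ such that $\mathcal E_N<\exp(-N/\sqrt{\log N})$ for some $N\ge k$ is open. By Theorem \ref{thm:exceptional}, it contains all rationals in $(1,2)$. By Baire's theorem, some irrational $\beta$ belongs to all of these sets. The corresponding problem \eqref{eq:example} is not exceptional, but it violates the lower bound of Theorem \ref{thm:main}.

\paragraph{Example 2}
The problem $x'=x\log t$, $x(0)=1$, has integer data and the solution $\sum_kt^k(\log t-1)^k/k!$. It is not exceptional, so the DE order is optimal.

\paragraph{Example 3}
Take the Lotka-Volterra system of \cite[Example 3]{YT} with the time-dependent rate $a(t)=1+t^{\sqrt2}$:
\[
x_1'=ax_1x_2,\quad x_2'=ax_2(x_3-x_1),\quad x_3'=-ax_2x_3,\qquad\bm x(0)=(2,\tfrac12,\tfrac32).
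\]
The solution given there yields $x_1(t)=2+\tanh(t+t^\beta/\beta)$ with $\beta=1+\sqrt2$. Its expansion contains $t^\beta$ and infinitely many integer powers, so Theorem \ref{thm:main} applies.

\section{Conclusion}
\label{sec:conclusion}
We considered polynomial initial value problems with power and logarithmic singularities and Diophantine data, and the approximation of their graphs in Sinc, periodic Sinc and polynomial spaces. In this setting, the DE order is optimal among all transformations for each individual problem, except when the solution has a finite expansion or a Puiseux expansion. In those two cases geometric convergence is possible. The proof determines the order but not the best constant in the exponent. Finding that constant, and treating rational or piecewise approximation, remain open.

\appendix
\section{Proofs of the auxiliary lemmas}
Write $\partial=\dd/\dd z$. The gap property in Lemma \ref{lem:series} and the coefficient bound in the proof of Lemma \ref{lem:operator} are analogues of classical results of Maillet and Popken on power series solutions of algebraic differential equations; see \cite{LR,Mahler}.

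\begin{proof}[Proof of Lemma \ref{lem:series}]
Put $w=\max(1,2D/\beta_0)$ and $\|\sum_j\bm a_jz^j\|_w=\sum_j\|\bm a_j\|w^j$. For $0<\theta<1$, consider formal series \eqref{eq:series} with $\deg\bm c_\lambda\le D\lambda/\beta_0$ and finite norm $\sum\|\bm c_\lambda\|_w\theta^\lambda$. The scalar series of this kind form a Banach algebra.

For $\lambda>0$, the degree bound gives $\|\partial\bm c_\lambda\|_w\le(\lambda/2)\|\bm c_\lambda\|_w$. Termwise integration replaces $\bm c_\lambda$ by $(\lambda+\partial)^{-1}\bm c_\lambda$, so it has norm at most $2/\beta_0$ on series without the term $\lambda=0$. On the unit ball about $\bm x_0$, the map $\bm g\mapsto\bm F(z,\bm g)$ takes values in such series, and its norm and Lipschitz constant are $O(\theta^{\beta_0})$. For small $\theta$, the Picard map is thus a contraction of this ball. Its fixed point satisfies $\sum_{\lambda>0}\|\bm c_\lambda\|_w\theta^\lambda\le1$. Since $\|\bm c_\lambda(z)\|\le\|\bm c_\lambda\|_w(1+|z|)^{D\lambda/\beta_0}$, we obtain \eqref{eq:tail}. The sum solves the equation and tends to $\bm x_0$ as $z\to-\infty$ on the real axis. By uniqueness it equals $\bm x(e^z)$ for large negative $z$.

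Finally, let $\lambda$ be the smallest exponent above $\Lambda$ with $\bm c_\lambda\ne\bm0$. Comparing coefficients in the equation shows that $\lambda=\beta+\mu_1+\cdots+\mu_d$ for some $\beta\in B$, $d\le D$ and $\mu_j$ with $\bm c_{\mu_j}\ne\bm0$. Each $\mu_j$ is less than $\lambda$, hence at most $\Lambda$. So $\lambda\le D\Lambda+\max B$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:operator}]
We first show that every nonzero coefficient of $c_{\lambda,i}$ has modulus at least $\exp(-\lambda^C)$. Let $\bm\beta$ list the elements of $B$. Treating the $e^{\beta z}$ as independent variables, we can write $\bm c_\lambda=\sum_{\bm k\cdot\bm\beta=\lambda}\bm c_{\bm k}$, where $\bm k$ runs over multi-indices. For $k=|\bm k|\ge1$, each component of $(\bm k\cdot\bm\beta+\partial)\bm c_{\bm k}$ is a sum of $O(k^C)$ products. Each product consists of a coefficient of some $\bm p_\beta$, a power $z^j$ with $j\le D$, and at most $D$ components of vectors $\bm c_{\bm l}$ whose orders $|\bm l|$ add up to $k-1$. Moreover,
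\[
(\mu+\partial)^{-1}z^j=\sum_{r=0}^j(-1)^r\frac{j!}{(j-r)!}\mu^{-r-1}z^{j-r}.
\]
By induction, each component of $\bm c_{\bm k}$ is an integer polynomial in $\bm\xi$, $z$ and the quantities $y_{\bm l}=1/(\bm l\cdot\bm\beta)$ with $0<|\bm l|\le k$. Its degree is at most $Dk+1$ in $\bm\xi$, at most $Dk$ in $z$, and at most $(D+1)k$ in $z$ and the $y_{\bm l}$ together. Its length is at most $\exp(C_1k^3)$ for a large constant $C_1$. Indeed, each product has length at most $\exp(C_1(k-1)^3)$, and summation and integration multiply this by $O(k^C(Dk+1)!)$.

Put $k_*=\lfloor\lambda/\beta_0\rfloor$ and $\Delta=\prod_{0<|\bm l|\le k_*}(\bm l\cdot\bm\beta)^{(D+1)k_*}$. Then $\Delta\le\exp(\lambda^C)$. The product of $\Delta$ and any coefficient of $c_{\lambda,i}$ is the value at $\bm\xi$ of an integer polynomial of size at most $\lambda^C$. Assumption \ref{as:dio} proves the claim. It also gives $|\lambda-\mu|\ge\exp(-\lambda^C)$ for $\mu\in\Gamma$ with $\mu<2\lambda$ and $\mu\ne\lambda$.

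Let $az^j$ be the leading term of $c_{\lambda,i}$, and let $d=\lfloor2D\lambda/\beta_0\rfloor+1$. The operator
\[
\mathcal L=\frac{(\partial-\lambda)^j}{j!\,a}\prod_{\mu\in\Gamma,\ \mu<2\lambda,\ \mu\ne\lambda}\left(\frac{\partial-\mu}{\lambda-\mu}\right)^d
\]
satisfies the required identity. Its order is at most $\lambda^C$ and its coefficients have modulus at most $\exp(\lambda^C)$. Cauchy's estimates give the required bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dichotomy}]
Pass to a subsequence along which $m^{-1}\log\max_{|s|\le R/2}|u|$ has a limit in $[-\infty,0]$. If the limit is negative, Hadamard's three-circle theorem shows that $u$ is negligible.

Otherwise $|u|\ge e^{-o(m)}$ at some point $s_1$ with $|s_1|\le R/2$. Choose $\max(r_1,R/2)<r_2<r_3<R$. Apply Jensen's formula after an automorphism of $|s|<r_3$ that moves $s_1$ to $0$. It shows that the zeros $\zeta_1,\ldots,\zeta_k$ of $u$ in $|s|\le r_2$ number $k=o(m)$. Write $u=u_1\prod_j(s-\zeta_j)$. By the maximum principle on $|s|\le r_3$, $u_1$ is moderate. It has no zeros in $|s|\le r_2$, and $|u_1(s_1)|\ge e^{-o(m)}$. Harnack's inequality gives $|u_1|\ge e^{-o(m)}$ on $|s|\le r_1$.

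On $|s|=r$, the product has modulus at least $e^{-S(r)}$, where $S(r)=\sum_j\log^+\bigl(1/\bigl|r-|\zeta_j|\bigr|\bigr)$. Since $\int S(r)\,\dd r\le2k$, we have $S(r)\le\sqrt{km}=o(m)$ outside a set of measure at most $2\sqrt{k/m}=o(1)$.
\end{proof}

\end{document}
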